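\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Id}{\mathrm{id}}
\newcommand{\LOCC}{\mathrm{LOCC}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\proj}[1]{\lvert #1\rangle\!\langle #1\rvert}
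\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}

\title{A Complete Sum-of-Squares Hierarchy for LOCC\\ and Two-Way Assisted Quantum Channel Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the two ends of a quantum channel may exchange classical messages freely, finding the best code is an optimization over local operations and classical communication (LOCC) with unboundedly many rounds. The standard semidefinite bounds either enlarge LOCC or allow only one round. We construct a sum-of-squares hierarchy that converges to the LOCC optimum of every linear objective, for any number of finite-dimensional parties and with no limit on the rounds. For positive semidefinite payoff operators, with the dimensions and the number of parties fixed, the relative error at level $L$ is $O((\log L)^5/L^2)$. This covers state discrimination, single-copy entanglement distillation and one-shot channel coding with two-way assistance. It also gives outer approximations of LOCC that converge at the same rate in diamond norm. When every party's input is a qubit the error is $O(1/L^2)$, and level $L\ge2$ approximates the LOCC norm on $m$ qubits within a factor $(1+192/L^2)^m$. The certificates are separately concave polynomials, and the proofs show how to keep concavity under kernel smoothing.
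\end{abstract}

\section{Introduction}

How well can information be sent through one use of a given quantum channel? Without assistance, the answer is the value of a bilinear optimization over an encoder and a decoder. It is NP-hard to compute \cite{DFKR}, but convergent hierarchies of semidefinite programs (SDPs) bound it from above \cite{BBFS,DFKR}. For classical messages, Ta and Tran \cite{TT} recently gave a sum-of-squares (SOS) hierarchy whose error is $O(1/L^2)$ at level $L$. They write the optimal decoder as a dual field over the sender's states, and then smooth this field with a positive polynomial kernel.

In quantum communication one often treats classical messages in both directions as free \cite{BDSW}. A code is then a protocol of local operations and classical communication (LOCC). The same class governs entanglement distillation and the discrimination of distributed states, and it is hard to handle. It is strictly smaller than the class of separable operations, even after taking its closure \cite{BDF}. It is not closed, and already on a few qubits no finite number of rounds attains every optimum \cite{CLMOW,LGC}.

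Computable bounds have therefore come from two sources. Relaxations to larger classes, such as operations with positive partial transpose (PPT), hold for all protocols but need not reach the LOCC value \cite{Rains,LM}. Convergent hierarchies are available for a single round of communication \cite{BBFS,DONG}. To our knowledge, no SDP hierarchy has been shown to converge to the value of unrestricted LOCC.

\paragraph{Our approach and main results.}
Consider $m$ parties, each with input dimension $d$ and output dimension $d'\ge d$, and put $N=dd'$. A task is a list $C=(C_1,\dots,C_k)$ of payoff operators, one for each classical outcome. Let $\omega(C)$ be the supremum of the expected payoff over LOCC. We define SDP values $U_1(C)\ge U_2(C)\ge\dots\ge\omega(C)$. The number of rounds does not appear in these programs.

Our main result, Theorem~\ref{thm:main}, is that the hierarchy is complete and converges almost quadratically. There is an absolute constant $c_0$ such that, if all $C_i\succeq0$,
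\begin{equation}
 \omega(C)\le U_L(C)\le(1+\eta_L)\,\omega(C),\qquad
 \eta_L:=c_0\,m^5N^8\,\frac{(\log L)^5}{L^2},
 \label{eq:intro}
\end{equation}
whenever $L\ge2$ and $\eta_L\le1$. Any Hermitian payoff becomes positive after adding a constant, so $U_L(C)\to\omega(C)$ for every task. The same estimate holds for one-shot quantum coding with two-way assistance (Corollary~\ref{cor:coding}). Moreover, every instrument that satisfies the level-$L$ bounds is within diamond distance $2\eta_L$ of the closure of LOCC (Corollary~\ref{cor:sets}).

For qubit inputs we remove the logarithms and obtain explicit constants (Theorem~\ref{thm:qubit}). In particular, for the task $C_H$ that defines the LOCC norm of a Hermitian operator $H$ on $m$ qubits,
\begin{equation}
 \norm{H}_{\LOCC}\le U_L(C_H)\le\Bigl(1+\frac{192}{L^2}\Bigr)^m\norm{H}_{\LOCC}\qquad(L\ge2).
 \label{eq:intro-qubit}
\end{equation}
We do not claim that either rate is optimal.

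\subsection{Technical overview}

\emph{From protocols to concave polynomials.}
Run a protocol on halves of local maximally entangled states, and let $a_j$ be the conditional state of the $j$th reference system. A measurement by party $j$ splits $a_j$ into an ensemble and leaves the other $a_l$ unchanged. A function $P(a_1,\dots,a_m)$ that is concave in each argument therefore cannot increase on average, however long the protocol runs. If it dominates the payoff at the end, its initial value bounds $\omega(C)$. At level $L$ we take $P$ to be a polynomial and certify concavity and domination by sums of squares.

\emph{Keeping concavity under smoothing.}
The best such function is the value function $V$ of the task, which need not be polynomial. Smoothing $V$ by translations at scale $\theta$ keeps it concave. It also leaves the state space, and shrinking the domain to compensate costs $O(\theta)$. Smoothing the purifications of the $a_j$ costs only $O(\theta^2)$, but does not obviously keep concavity. Two observations resolve this. First, $V$ is concave in each state and \emph{convex} in each purification, so its gradient controls its Hessian. Second, substituting $a+s(a)I$ for $a$, with $s$ a small log-determinant, creates strict concavity proportional to the same gradient. The gain then exceeds the loss at every point, even where the gradient is large. We prove this in a complex neighbourhood of the domain, and obtain SOS certificates by approximating holomorphic square roots.

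\emph{An exact kernel for qubits.}
For qubits the state space is a ball. Differentiating a smoothed function twice then amounts to smoothing its Hessian with a second kernel. If the first kernel has a convex profile, the second is positive. Concavity is preserved exactly, and an affine correction like that of \cite{TT} completes the proof.

\subsection{Related work}

\emph{Bounds on LOCC.}
We refer to \cite{CLMOW} for the structure of LOCC. Functions that decrease on average under local measurements are the usual tool for bounding it \cite{Vidal}. They have been found by hand for particular tasks, such as random distillation from W-class states \cite{CCL,LGC}. Our hierarchy searches for such functions systematically. The duality between alternating martingales and separately concave functions goes back to Aumann and Hart \cite{AH}. Ma and Ishwar \cite{MI} used it for classical interactive communication, and Braverman and Schneider \cite{BS} proved that information complexity is computable. A complete hierarchy for converting a bipartite pure state into a mixed state appears in \cite{CGR}. A recent de Finetti theorem \cite{FullLOCC} bounds the LOCC distance between extendible and separable states, which is a different problem from evaluating the LOCC norm.

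\emph{Kernels and convergence rates.}
Quadratic rates are known for PPT symmetric extensions \cite{NOP} and for SOS on the sphere \cite{FF}. The closest work to ours in method is \cite{TT}. From it we take the idea of smoothing a non-polynomial optimal dual solution with a positive kernel and then undoing the effect on the data. The new difficulty is the second-order constraint imposed by interaction. The fact that concave envelopes inherit regularity from semiconvex data is familiar in the calculus of variations \cite{BKK}. The derivative identities used for qubits are classical \cite{DX,Szego}.

\paragraph{Organization.}
Section~\ref{sec:background} fixes notation and states the problem. Section~\ref{sec:hierarchy} defines the hierarchy. Section~\ref{sec:general} proves \eqref{eq:intro}, and Section~\ref{sec:qubit} treats qubits. Section~\ref{sec:example} discusses SDP size and gives an explicit certificate. The appendices contain the approximation lemma and the kernel constant.

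\section{Background}
\label{sec:background}

\subsection{Basic notation}

We write $\cD$ for the density matrices on $\C^d$, with $d\ge2$, and $\tau=I/d$. The Hilbert--Schmidt and operator norms are $\norm{\cdot}_2$ and $\norm{\cdot}_\infty$. Party $j\in[m]$ has a reference system $A_j=\C^d$ and an output system $B_j=\C^{d'}$. A vector $x_j\in A_j\otimes\C^p$ is identified with a $d\times p$ matrix, so that its marginal on $A_j$ is $a(x_j)=x_jx_j^\dagger$. For $x=(x_1,\dots,x_m)$ we put
\[
 a(x)=(a(x_1),\dots,a(x_m)),\qquad \ket{x}=\ket{x_1}\otimes\dots\otimes\ket{x_m}.
\]
The maximally entangled unit vector is $\Omega$, so $a(\Omega)=\tau$. For a function of $m$ Hermitian matrices, $\nabla_j^2$ is the Hessian in the $j$th argument, written in an orthonormal basis of the traceless Hermitian matrices.

\subsection{Problem statement}

In one round of an LOCC protocol, a party applies a local instrument and broadcasts the result. The party and the instrument may depend on all earlier results. After finitely many rounds the parties hold $B_1,\dots,B_m$, and the transcript determines an outcome $i\in[k]$. Let $\LOCC$ be the convex set of instruments $\cE=(\cE_1,\dots,\cE_k)$ obtained in this way. Its closure $\overline{\LOCC}$ also contains the infinite-round protocols \cite{CLMOW}. For Hermitian operators $C_i$ on $\bigotimes_jA_j\otimes B_j$, define
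\begin{equation}
 \ip{C}{\cE}=\sum_{i=1}^k\Tr\bigl[C_i\,(\Id\otimes\cE_i)(\proj{\Omega}^{\otimes m})\bigr],
 \qquad \omega(C)=\sup_{\cE\in\LOCC}\ip{C}{\cE}.
 \label{eq:omega}
\end{equation}
Every linear objective has this form. We also write $f_i(x)=\bra{x}C_i\ket{x}$. Equal dimensions and $d'\ge d$ are no restriction, since one can add local systems on which all $C_i$ act as the identity.

Discriminating states $\rho_i$ with priors $p_i$ corresponds to $C_i=d^mp_i\,\rho_i^{\top}\otimes I$. Converting a state $\rho$ into a pure state $\psi$ with the best fidelity corresponds to $k=1$ and $C_1=d^m\rho^\top\otimes\proj{\psi}$.

Channel coding needs one variant. Let $\omega^*(C)$ be the supremum in \eqref{eq:omega} when the first copy of $\Omega$ may also be replaced by any unit vector. For a channel $\Phi$ on $\C^d$, let $F^{\leftrightarrow}(\Phi,M)$ be the supremum of the fidelity with a maximally entangled state $\psi_M$ of Schmidt rank $M$, using $\Phi$ once and LOCC before and after. By teleportation, this is also the best entanglement fidelity for sending an $M$-dimensional system. The state before the channel use is separable, so we may take it to be a pure product. The state after the channel use is then $d\,(K\otimes I)J(\Phi)(K\otimes I)^\dagger$, where $J(\Phi)$ is the normalized Choi matrix and $\norm{K}_2=1$. Since $\sqrt d\,(I\otimes K)\Omega$ ranges over all unit vectors,
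\begin{equation}
 F^{\leftrightarrow}(\Phi,M)=\omega^*(C_\Phi),\qquad C_\Phi=d^2J(\Phi)^\top\otimes\proj{\psi_M}\succeq0.
 \label{eq:coding}
\end{equation}

\subsection{Sum-of-squares certificates on products of spheres}

Let $\cX$ be the product of the unit spheres of the spaces $A_j\otimes B_j\simeq\R^{2N}$. The block degree of a polynomial is its largest total degree in one block $x_j$. Polynomials that agree on $\cX$ are identified.

\begin{definition}
A real symmetric matrix polynomial belongs to $\Sigma_L$ if it agrees on $\cX$ with $SS^\top$, where $S$ is a real rectangular matrix polynomial of block degree at most $L$. Scalars are the $1\times1$ case.
\end{definition}

Membership in $\Sigma_L$ is equivalent to the existence of a positive semidefinite Gram matrix. Integrating Gram matrices shows that $\int S_yS_y^\top\,dy\in\Sigma_L$ for any bounded measurable family $S_y$ of block degree at most $L$ and any finite measure \cite{FF,TT}.

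We will pass from analytic functions to SOS certificates as follows. Put $D=2Nm$, so that $\cX\subset[-1,1]^D$. Call a continuous real matrix-valued function on $[-1,1]^D$ \emph{$(r,B)$-analytic} if, whenever all coordinates but one are fixed, it extends holomorphically to the complex $r$-neighbourhood of $[-1,1]$ with operator norm at most $B$. Set
\[
 \err(n,r)=2D\,(2n+1)^D(1+r)^{-n}/r.
\]

\begin{lemma}
\label{lem:approx}
Let $F$ take values in the real symmetric matrices.
\begin{enumerate}[label=(\roman*)]
\item If $F$ is $(r,B)$-analytic, it is uniformly within $B\err(n,r)$ of a matrix polynomial of degree at most $n$ in each coordinate.
\item Suppose also that the extensions of $F$ have positive definite real part and that $\err(n,r)\le1$. Then $F$ is uniformly within $12B\err(n,r)$ of some $SS^\top$, where $S$ has degree at most $n$ in each coordinate.
\item If $F$ is a polynomial of block degree at most $L$ and $\norm{F}_\infty\le\delta$ on $\cX$, then $F+(L+1)^D\delta I\in\Sigma_L$.
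\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:approx}.

\section{The sum-of-squares hierarchy}
\label{sec:hierarchy}

\subsection{Concave majorants and an infinite optimization problem}

\begin{lemma}
\label{lem:sound}
Let $P:\cD^m\to\R$ be concave in each argument, with $P(a(x))\ge f_i(x)$ for all $x\in\cX$ and $i\in[k]$. Then $\omega(C)\le P(\tau,\dots,\tau)$ and $\omega^*(C)\le\sup_{a\in\cD}P(a,\tau,\dots,\tau)$.
\end{lemma}

\begin{proof}
Run a protocol on the product input in \eqref{eq:omega}. Conditioned on any transcript, the state is a product over the parties. Let $a_j$ be its marginal on $A_j$. When party $j$ acts, the new values of $a_j$ average to the old one, and the other marginals do not change. So the expectation of $P(a_1,\dots,a_m)$ does not increase. At the end, decompose each party's state on $A_j\otimes B_j$ into pure states. By concavity and domination, $P$ is at least the conditional payoff.
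\end{proof}

The bound is tight, and nearly optimal functions can be chosen with further structure. Call a function $V$ of $m$ positive semidefinite $d\times d$ matrices \emph{admissible} for $C$ if:
\begin{enumerate}[label=(V\arabic*),leftmargin=3em]
\item $V\ge0$, and $V$ is concave and positively homogeneous of degree one in each argument;
\item in each argument and for each $p$, the map $X\mapsto V(\dots,XX^\dagger,\dots)$ is convex on $\C^{d\times p}$;
\item $V(a(x))\ge f_i(x)$ for all $i$ and all $x_j\in A_j\otimes B_j$.
\end{enumerate}
By (V1), $V$ is superadditive and hence nondecreasing in each argument. Since $a\preceq d\Tr(a)\,\tau$,
\begin{equation}
 V(a_1,\dots,a_m)\le d^m\,V(\tau,\dots,\tau)\prod_j\Tr a_j.
 \label{eq:growth}
\end{equation}

\begin{lemma}
\label{lem:value}
Let all $C_i\succeq0$ and let $t>0$. There is an admissible $V$, smooth near every tuple of nonzero positive semidefinite matrices, such that
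\[
 V(\tau,\dots,\tau)\le(1+t)^m\omega(C),\qquad \sup_{a\in\cD}V(a,\tau,\dots,\tau)\le(1+t)^m\omega^*(C).
\]
\end{lemma}

\begin{proof}
For vectors $x_j\in A_j\otimes\C^{p_j}$, set
\[
 V_0(a(x))=\sup_{\cE}\sum_i\Tr\bigl[C_i(\Id\otimes\cE_i)(\proj{x})\bigr],
\]
where $\cE$ ranges over LOCC instruments with input spaces $\C^{p_j}$. This depends only on $a(x)$, because purifications of the same matrix are related by local channels. It is nonnegative and homogeneous. It is superadditive, because $a+a'$ is purified by a direct sum and the party can measure which summand it holds. This gives (V1). As a supremum of positive semidefinite quadratic forms in $x_j$, it satisfies (V2). The protocol that does nothing and announces $i$ gives (V3). By definition, $V_0(\tau,\dots,\tau)=\omega(C)$ and $\sup_aV_0(a,\tau,\dots,\tau)=\omega^*(C)$. Monotonicity and homogeneity make $V_0$ continuous on positive definite tuples.

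Let $\Xi_1,\dots,\Xi_m$ be independent random Hermitian matrices with a smooth density, compactly supported in $\{0\prec\Xi\prec\tau\}$. Put
\[
 V(a_1,\dots,a_m)=\E\,V_0\bigl(a_1+t\Tr(a_1)\Xi_1,\ \dots,\ a_m+t\Tr(a_m)\Xi_m\bigr).
\]
A change of variables moves the dependence on $a$ into the density, so $V$ is smooth. The map $a\mapsto a+t\Tr(a)\Xi$ is linear and completely positive, so it sends $XX^\dagger$ to $X'X'^\dagger$ with $X'$ linear in $X$. Hence (V1) and (V2) are preserved. Monotonicity and homogeneity give $V\ge V_0$ and the two stated bounds.
\end{proof}

\subsection{The finite hierarchy and its SDP representation}

\begin{definition}
\label{def:hierarchy}
For $L\ge1$, let $P$ range over the real polynomials in $m$ trace-one Hermitian matrices that have degree at most $L$ in each. Define
\begin{equation}
\begin{aligned}
 U_L(C)=\inf_P\quad&P(\tau,\dots,\tau)\\
 \text{subject to}\quad&P(a(x))-f_i(x)\in\Sigma_L,&&i\in[k],\\
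 &-(\nabla_j^2P)(a(x))\in\Sigma_L,&&j\in[m].
\end{aligned}
\label{eq:UL}
\end{equation}
Let $U_L^*(C)$ be the infimum of $\gamma$ under the same constraints and $\gamma-P(a(x_1),\tau,\dots,\tau)\in\Sigma_L$.
\end{definition}

\begin{proposition}
\label{prop:basic}
Both programs are finite SDPs, with at most $k+m+1$ blocks of order at most $d^2\binom{2N+L}{L}^m$. Their values are nonincreasing in $L$, and $U_L(C)\ge\omega(C)$, $U_L^*(C)\ge\omega^*(C)$. Adding $cI$ to every $C_i$ adds $c$ to all four quantities.
\end{proposition}

\begin{proof}
Each constraint equates two polynomial functions of block degree at most $2L$ on $\cX$. One is affine in $(P,\gamma)$, and the other is linear in a Gram matrix. This is a finite system of affine equations, and there are $\binom{2N+L}{L}^m$ monomials of block degree at most $L$. The feasible sets grow with $L$. Since $d'\ge d$, the map $a$ sends $\cX$ onto $\cD^m$, so Lemma~\ref{lem:sound} applies to every feasible $P$. For the last claim, replace $P$ by $P+c$.
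\end{proof}

\section{Convergence in arbitrary dimension}
\label{sec:general}

Throughout this section all $C_i\succeq0$ and $V$ is the smooth admissible function of Lemma~\ref{lem:value}. Write
\[
 v=V(\tau,\dots,\tau),\qquad v^*=\sup_{a\in\cD}V(a,\tau,\dots,\tau).
\]
Then $v\le v^*\le dv$. We may assume $v>0$, since otherwise \eqref{eq:growth} and (V3) force $C=0$. Our aim is a feasible polynomial with objective close to $v$, or to $v^*$.

The parameters are
\begin{equation}
 T=KmN\log L,\qquad r=\frac{16NT}{L},\qquad \theta=r\sqrt T,\qquad \varrho=rT,\qquad \varepsilon=Kd\varrho^2,
 \label{eq:parameters}
\end{equation}
where $K$ is a large absolute constant. Constants in $O(\cdot)$ are absolute and do not depend on $K$. We assume $L\ge2$ and $\eta_L\le1$, with $c_0$ in \eqref{eq:intro} large in terms of $K$. Since $d^2\le N$, we then have
\begin{equation}
 md^2\varepsilon\log L\le\frac{256K^5}{c_0}\,\eta_L,\qquad L\ge8mN,\qquad L^{-1}\le r\le\theta\le\sqrt\varepsilon\le\tfrac12,\qquad N\theta^2\le\varrho^2.
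 \label{eq:ranges}
\end{equation}

\subsection{A strictly concave majorant}

For $c\succeq0$ define
\[
 s(c)=\varepsilon+\varepsilon\log\det(I+c/\varepsilon),\qquad \Psi(c)=c+s(c)I,
\]
and set $W(c_1,\dots,c_m)=V(\Psi(c_1),\dots,\Psi(c_m))$. Then $W\ge V$. From $\log(1+u/\varepsilon)\le\log(1/\varepsilon)+u$ we get
\begin{equation}
 \Tr\Psi(c)\le\ell(c):=(1+d\varepsilon)\Tr c+2d^2\varepsilon\log(1/\varepsilon).
 \label{eq:ell}
\end{equation}

Fix all arguments but one, call the remaining one $c$, and denote derivatives in it by primes. Put $\hat c=c+\varepsilon I$. Let $Y\succeq0$ be the gradient of $V$ at $\Psi(c)$, and let $\Gamma=\Tr Y$. Euler's identity gives $W=\Tr Y\Psi(c)\ge\varepsilon\Gamma$. For Hermitian $\xi,\xi'$ define
\[
 \ip{\xi}{\xi'}_W=-W''(\xi,\xi'),\qquad \norm{\xi}_W^2=\ip{\xi}{\xi}_W.
\]
We extend the form complex-bilinearly to all $d\times d$ matrices, and set $\norm{\xi+\mathrm i\xi'}_W^2=\norm{\xi}_W^2+\norm{\xi'}_W^2$. The next lemma bounds this form from both sides with the same factor $\Gamma$.

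\begin{lemma}
\label{lem:twosided}
For every Hermitian $\xi$ and every complex $d\times d$ matrix $S$,
\begin{equation}
 \norm{\xi}_W^2\ge\varepsilon\Gamma\,\norm{\hat c^{-1/2}\xi\hat c^{-1/2}}_2^2,\qquad
 \norm{S}_W^2=\norm{S^\dagger}_W^2\le6d\,\Gamma\,\norm{\hat c^{-1/2}S}_2^2.
 \label{eq:twosided}
\end{equation}
In particular $W$ is concave in each argument, and $|\ip{S}{S'}_W|\le\norm{S}_W\norm{S'}_W$.
\end{lemma}

\begin{proof}
We have $s'(\xi)=\varepsilon\Tr\hat c^{-1}\xi$, and the chain rule gives
\begin{equation}
 \norm{\xi}_W^2=-V''\bigl(\xi+s'(\xi)I,\ \xi+s'(\xi)I\bigr)+\varepsilon\Gamma\norm{\hat c^{-1/2}\xi\hat c^{-1/2}}_2^2.
 \label{eq:chain}
\end{equation}
The lower bound follows from the concavity of $V$.

For the upper bound, let $\xi=\hat c^{1/2}Q+Q^\dagger\hat c^{1/2}$. Write $\Psi(c)=XX^\dagger$ with $X=(\hat c^{1/2},\sqrt{s(c)-\varepsilon}\,I)$. Applying (V2) at $X$ in the direction $(Q^\dagger,0)$ gives
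\[
 -V''(\xi,\xi)\le2\Tr YQ^\dagger Q\le2\Gamma\norm{Q}_\infty^2.
\]
The choice $Q=\frac12\hat c^{-1/2}$ shows that $-V''(I,I)\le\Gamma/(2\varepsilon)$. For general $Q$ we have $|s'(\xi)|\le2\sqrt{\varepsilon d}\,\norm{Q}_2$ and $\varepsilon\norm{\hat c^{-1/2}\xi\hat c^{-1/2}}_2^2\le4\norm{Q}_2^2$. So \eqref{eq:chain} is at most $(4+4d+4)\Gamma\norm{Q}_2^2\le12d\,\Gamma\norm{Q}_2^2$. Apply this with $Q=\frac12\hat c^{-1/2}S$ and with $Q=\frac1{2\mathrm i}\hat c^{-1/2}S$, and add the results.
\end{proof}

\subsection{Gaussian smoothing of purifications}

Regard $\mathbb M=\C^{d\times(d'+d)}$ as a real Euclidean space. Its dimension is at most $4N$. Let $(E_\alpha)$ be its coordinate basis, and let $G_1,\dots,G_m$ be independent standard Gaussian vectors in $\mathbb M$. For $x\in\R^D$ put
\begin{equation}
 X_j=(x_j,\sqrt\varepsilon\,I),\qquad Z_j=X_j+\theta G_j,\qquad c_j=Z_jZ_j^\dagger,\qquad R(a(x))=\E\,W(c_1,\dots,c_m).
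 \label{eq:R}
\end{equation}
The law of $G_j$ is invariant under unitaries acting on the right. Hence, for arbitrary $X_j\in\mathbb M$, the expectation depends only on the matrices $X_jX_j^\dagger$, which here equal $a(x_j)+\varepsilon I$. By \eqref{eq:growth}, \eqref{eq:twosided} and $\Gamma\le W/\varepsilon$, the function $W$ and its first two derivatives in each argument grow at most polynomially. We may therefore differentiate under the expectation and integrate by parts. For $U,U'\in\mathbb M$ write $U\circ U'=UU'^\dagger+U'U^\dagger$.

\begin{lemma}
\label{lem:hessian}
Fix a party and drop its index. Let $\xi$ be Hermitian, and put $b=XX^\dagger$ and $A=\xi b^{-1}$. The second derivative of $R$ in the direction $\xi$ equals $-\E\,q$, where
\begin{equation}
 q=\ip{\zeta}{\zeta}_W-\frac{\theta^2}{4}\sum_\alpha\ip{Z\circ E_\alpha}{(A^2X)\circ E_\alpha}_W,\qquad \zeta=\xi+\tfrac12(AX)\circ(Z-X),
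 \label{eq:q}
\end{equation}
and the form is evaluated at $(c_1,\dots,c_m)$.
\end{lemma}

\begin{proof}
Let $X(u)=(I+uA)^{1/2}X$, defined by the power series. Since $bA^\dagger=Ab$, we have $X(u)X(u)^\dagger=b+u\xi$. The corresponding random matrix is
\[
 c(u)=b+u\xi+\theta\,X(u)\circ G+\theta^2GG^\dagger.
\]
Its derivatives at $u=0$ are $c'=\zeta$ and $c''=-\frac\theta4(A^2X)\circ G$. The second derivative of $R$ is $\E[W''(c',c')+W'(c'')]$. For fixed $U$, Gaussian integration by parts gives
\[
 \E\,W'(U\circ G)=\theta\sum_\alpha\E\,W''(Z\circ E_\alpha,U\circ E_\alpha).
\]
Take $U=A^2X$.
\end{proof}

\medskip\noindent\textbf{The objective.}
For $x\in\cX$, the number $\Lambda=\E\,\ell(c_j)$ depends on neither $x$ nor $j$, and
\begin{equation}
 1\le\Lambda\le1+O(d^2\varepsilon\log L).
 \label{eq:Lambda}
\end{equation}
If $a(x_j)=\tau$, then $\E c_j$ is a multiple of $I$, and \eqref{eq:ell} gives $\Psi(\E c_j)\preceq\Lambda\tau$. Let $\overline W(c_1)$ be the average of $W$ over $c_2,\dots,c_m$ when $a(x_2)=\dots=a(x_m)=\tau$. Jensen's inequality, applied to one argument at a time, yields
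\begin{equation}
 R(\tau,\dots,\tau)\le\Lambda^mv,\qquad \overline W(c_1)\le\Lambda^{m-1}v^*\ell(c_1).
 \label{eq:objective}
\end{equation}

\medskip\noindent\textbf{The slack functions.}
Let $z_j$ consist of the first $d'$ columns of $Z_j$. For $j\in[m]$ and $i\in[k]$ define
\begin{gather*}
 H_j(x)=-(\nabla_j^2R)(a(x)),\qquad h_i(x)=\E\bigl[W(c_1,\dots,c_m)-f_i(z)\bigr],\\
 h_0(x)=\E\bigl[\Lambda^{m-1}v^*\ell(c_1)-\overline W(c_1)\bigr].
\end{gather*}
The integrand of $h_i$ is nonnegative by (V3) and monotonicity, and that of $h_0$ is nonnegative by \eqref{eq:objective}. We have $\E\proj{z_j}=\proj{x_j}+2\theta^2I$, and partial traces of $C_i$ are positive semidefinite. So $\sigma_i(x):=\E f_i(z)-f_i(x)$ lies in $\Sigma_1$. On $\cX$,
\begin{equation}
 R(a(x))-f_i(x)=h_i(x)+\sigma_i(x),\qquad \Lambda^mv^*-R(a(x_1),\tau,\dots,\tau)=h_0(x).
 \label{eq:slacks}
\end{equation}

\begin{proposition}
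\label{prop:analytic}
Let $\delta=e^{-T/10}v$. The functions $R(a(x))$, $h_0,\dots,h_k$ and $H_1,\dots,H_m$ are $(r,L^{O(m)}v)$-analytic. The real parts of the extensions of $h_0,\dots,h_k$ and $H_1,\dots,H_m$ are bounded below by $-\delta I$.
\end{proposition}

\begin{proof}
Write each expectation as an integral over $Z=(Z_1,\dots,Z_m)$ against the Gaussian density centred at $(X_1,\dots,X_m)$. For $H_j$ it suffices to treat $\xi^\top H_j\xi=\E\,q$ for traceless Hermitian $\xi$ with $\norm{\xi}_2=1$. The other integrands do not depend on $x$.

Add an imaginary part $\mathrm iy$, with $|y|<r$, to one coordinate of a real point $X^0$. Say the coordinate belongs to party $l$ and has basis vector $E$. The density is multiplied by
\begin{equation}
 \exp\Bigl(\frac{y^2}{2\theta^2}\Bigr)\exp\Bigl(\frac{\mathrm iy\,\ip{E}{Z_l-X_l^0}}{\theta^2}\Bigr),
 \label{eq:phase}
\end{equation}
which has modulus at most $2$. In \eqref{eq:q}, the matrices $X_l$ and $X_l^\dagger$ continue to $X_l=X_l^0+\mathrm iyE$ and $X_l^\#=X_l^{0\dagger}+\mathrm iyE^\dagger$. For the other parties $X_j^\#=X_j^\dagger$. Call $Z$ \emph{good} if $\norm{Z_j-X_j^0}_2\le\varrho$ for every $j$.

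\emph{Good points.}
The argument of \eqref{eq:phase} is at most $r\varrho/\theta^2=1$ in absolute value. So good points contribute a nonnegative real part to $h_0,\dots,h_k$. Since $\cos1>\frac14$, the same holds for $H_j$ once we show
\begin{equation}
 \bigl|\,q-\norm{\xi}_W^2\,\bigr|\le\tfrac14\norm{\xi}_W^2.
 \label{eq:relative}
\end{equation}
Drop the index $j$. We have $X^0X^{0\dagger}\succeq\varepsilon I$ and $\varrho=\sqrt{\varepsilon/(Kd)}$. Hence $c\succeq\varepsilon I/2$ and $\hat c\preceq3c$. With $\mu=\norm{c^{-1/2}\xi c^{-1/2}}_2$, the lower bound in \eqref{eq:twosided} gives
\begin{equation}
 \Gamma\mu^2\le9\norm{\xi}_W^2/\varepsilon.
 \label{eq:mu}
\end{equation}
The matrix $c^{-1/2}Z$ has orthonormal rows, and both $X-Z$ and $X^\#-Z^\dagger$ have norm at most $2\varrho$. For large $K$ it follows that $b=XX^\#$ is invertible and
\begin{equation}
 \norm{c^{-1/2}X}_\infty\le2,\qquad \norm{X^\#c^{-1/2}}_\infty\le2,\qquad \norm{c^{1/2}b^{-1}c^{1/2}}_\infty\le2.
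 \label{eq:comparable}
\end{equation}
Therefore $\norm{c^{-1/2}A^pX}_2=O(\mu^p)$ for $p=1,2$. The continued adjoint obeys the matching bound $\norm{X^\#(b^{-1}\xi)^pc^{-1/2}}_2=O(\mu^p)$. The upper bound in \eqref{eq:twosided} now gives
\begin{gather*}
 \norm{\zeta-\xi}_W=O(\sqrt{d\Gamma}\,\mu\varrho),\qquad \norm{Z\circ E_\alpha}_W=O(\sqrt{d\Gamma}),\\
 \norm{(A^2X)\circ E_\alpha}_W=O(\sqrt{d\Gamma}\,\mu^2).
\end{gather*}
Combining these with \eqref{eq:mu},
\[
 \bigl|\,q-\norm{\xi}_W^2\,\bigr|=O\Bigl(\varrho\sqrt{\frac d\varepsilon}+\frac{d\varrho^2}{\varepsilon}+\frac{dN\theta^2}{\varepsilon}\Bigr)\norm{\xi}_W^2=O(K^{-1/2})\norm{\xi}_W^2.
\]
This proves \eqref{eq:relative} for large $K$.

\emph{The remaining points.}
Using \eqref{eq:comparable} at $Z=X^0$ shows that $\norm{b^{-1}}_\infty\le2/\varepsilon$ throughout the complex neighbourhood. So all integrands are holomorphic there. By \eqref{eq:growth}, \eqref{eq:ranges}, \eqref{eq:twosided} and $\Gamma\le W/\varepsilon$, they are bounded by $L^{O(m)}v\prod_j(1+\norm{Z_j}_2)^{O(1)}$. This bound has $L^2$ norm $L^{O(m)}v$ under the real Gaussian measure, which proves the analyticity claim. Since $\varrho=\theta\sqrt T$ and $\E\exp(\norm{G_j}_2^2/4)\le2^{2N}$, the probability that $Z$ is not good is at most $m2^{2N}e^{-T/4}$. By Cauchy--Schwarz, these points contribute at most $L^{O(mN)}e^{-T/8}v$ in modulus. This is less than $\delta$ for large $K$.
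\end{proof}

\subsection{Main convergence}

\begin{theorem}
\label{thm:main}
There is an absolute constant $c_0$ with the following property. Let $C_1,\dots,C_k\succeq0$ be a task for $m$ parties with input dimension $d$ and output dimension $d'\ge d$, and let $N=dd'$. If $L\ge2$ and $\eta_L=c_0m^5N^8(\log L)^5/L^2\le1$, then
\[
 \omega(C)\le U_L(C)\le(1+\eta_L)\,\omega(C),\qquad \omega^*(C)\le U_L^*(C)\le(1+\eta_L)\,\omega^*(C).
\]
For arbitrary Hermitian $C_i$, we have $U_L(C)\to\omega(C)$ and $U_L^*(C)\to\omega^*(C)$ as $L\to\infty$.
\end{theorem}

\begin{proof}
The lower bounds are in Proposition~\ref{prop:basic}. Let $n=\lfloor L/(4N)\rfloor\ge L/(8N)$. Then $(1+r)^{-n}\le e^{-rn/2}\le e^{-T}$, so
\begin{equation}
 \err(2^pn,r)\le L^{O(mN)}\,2^{pD}\exp(-2^pT)\qquad(p\ge0).
 \label{eq:errp}
\end{equation}

We first approximate $R$. Apply Lemma~\ref{lem:approx}(i) to $R(a(x))$ with degree $2^pn$, and average the result over the unitaries $x_j\mapsto x_jU_j$. By the first fundamental theorem for the unitary group \cite{GW}, the average is a polynomial $P_p$ in $a(x)$, of degree at most $2^pNn$ in each argument. It is within $L^{O(m)}v\err(2^pn,r)$ of $R$ on $\cD^m$.

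Markov's inequality on a convex body of width $w$ bounds the gradient of a degree-$g$ polynomial by $4g^2/w$ times its supremum norm \cite{Wil}. The width of $\cD$ is at least $2/d$. Apply the inequality twice to each term of $R-P_0=\sum_{p\ge0}(P_{p+1}-P_p)$, and use \eqref{eq:errp}. For large $K$ we obtain, on $\cD^m$,
\begin{equation}
 |R-P_0|,\ \ \norm{\nabla_j^2(R-P_0)}_\infty\ \le\ L^{O(mN)}e^{-T}v\ \le\ \delta/2.
 \label{eq:C2}
\end{equation}

Next let $F$ be any of $h_0,\dots,h_k,H_1,\dots,H_m$. By Proposition~\ref{prop:analytic}, Lemma~\ref{lem:approx}(ii) applies to $F+2\delta I$. So $F+2\delta I$ is within $\delta/2$ of some $SS^\top$, where $S$ has block degree at most $2Nn\le L/2$. By \eqref{eq:slacks} and \eqref{eq:C2}, each of the polynomials
\[
 P_0(a(x))-f_i(x),\qquad -(\nabla_j^2P_0)(a(x)),\qquad \Lambda^mv^*-P_0(a(x_1),\tau,\dots,\tau)
\]
is an element of $\Sigma_L$ plus a remainder. The remainder has block degree at most $L$ and norm at most $3\delta$ on $\cX$. By Lemma~\ref{lem:approx}(iii), each of these polynomials enters $\Sigma_L$ after adding $\delta'I$, where $\delta'=3(L+1)^D\delta$.

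Now set
\[
 P=P_0+\delta'\Bigl(1+\sum_j\bigl(1-\Tr a_j^2\bigr)\Bigr),\qquad \gamma=\Lambda^mv^*+(m+2)\delta'.
\]
This adds $2\delta'I$ to each negative Hessian. On $\cX$, the function $1-\Tr a(x_j)^2$ is twice the sum of the squared moduli of the $2\times2$ minors of $x_j$, so it lies in $\Sigma_2$. So does $\Tr a(x_j)^2$. Hence $(P,\gamma)$ satisfies all constraints of Definition~\ref{def:hierarchy}. By \eqref{eq:objective} and \eqref{eq:C2},
\[
 U_L(C)\le\Lambda^mv+(m+2)\delta',\qquad U_L^*(C)\le\Lambda^mv^*+(m+2)\delta'.
\]
For large $K$ we have $(m+2)\delta'\le v/L^2$. By \eqref{eq:ranges} and \eqref{eq:Lambda}, $\Lambda^m+L^{-2}\le1+\eta_L$ for large $c_0$. None of these estimates depends on the parameter $t$ of Lemma~\ref{lem:value}, so we may let $t\to0$. For Hermitian payoffs, add a multiple of the identity.
\end{proof}

\begin{corollary}
\label{cor:coding}
Let $\Phi$ be a channel on $\C^d$, let $M\ge2$, and let $d'\ge d$ be a multiple of $M$. With $m=2$, for every $L\ge2$ such that $\eta_L\le1$,
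\[
 F^{\leftrightarrow}(\Phi,M)\le U_L^*(C_\Phi)\le(1+\eta_L)\,F^{\leftrightarrow}(\Phi,M).
\]
\end{corollary}

\begin{proof}
Combine \eqref{eq:coding} with Theorem~\ref{thm:main}.
\end{proof}

The hierarchy also describes the set of LOCC instruments. Let $\cR_L$ be the set of all instruments $\cE$ such that $\ip{C}{\cE}\le U_L(C)$ for every Hermitian $C$.

\begin{corollary}
\label{cor:sets}
The sets $\cR_L$ decrease to $\overline{\LOCC}$. If $L\ge2$ and $\eta_L\le1$, every element of $\cR_L$ is within diamond distance $2\eta_L$ of $\overline{\LOCC}$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:basic}, the sets decrease and contain $\overline{\LOCC}$. Consider the closed convex set of differences $(1+\eta_L)\mathcal F-\mathcal G$, where $\mathcal F\in\overline{\LOCC}$ and $\mathcal G$ is a tuple of completely positive maps. Its support function is $(1+\eta_L)\omega(C)$ if all $C_i\succeq0$, and $+\infty$ otherwise. By Theorem~\ref{thm:main}, it contains every $\cE\in\cR_L$. Trace preservation shows that $\mathcal G/\eta_L$ is then an instrument. Hence $\cE-\mathcal F=\eta_L(\mathcal F-\mathcal G/\eta_L)$ has diamond norm at most $2\eta_L$.
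\end{proof}

Thus, whenever an instrument cannot be approximated by LOCC, a finite sum-of-squares identity proves this.

\section{Quadratic convergence for qubit inputs}
\label{sec:qubit}

In this section $d=2$ and $N=2d'$. We identify $\cD$ with the unit ball of $\R^3$, and write $\mathbf r(x)$ for the Bloch vector of $a(x)$.

\subsection{A kernel that preserves concavity}

Let $n\ge1$ and let $p$ be a real polynomial of degree at most $n-1$. On the unit sphere of $\C^N$, with its uniform probability measure, define
\begin{equation}
 \varphi(s)=\int_0^s(s-u)\,p(u)^2\,du,\qquad (\cK F)(x)=\int\varphi\bigl(|\ip{x}{y}|^2\bigr)F(y)\,dy.
 \label{eq:kernel}
\end{equation}
We scale $p$ so that $\cK1=1$. The profile $\varphi$ has degree at most $2n$, is nonnegative on $[0,1]$, and satisfies $\varphi''=p^2$.

By the Markov--Luk\'acs theorem \cite{Szego}, $\varphi=p_1^2+s(1-s)p_2^2$ with $\deg p_1\le n$ and $\deg p_2\le n-1$. On the sphere, both $|\ip{x}{y}|^2$ and $1-|\ip{x}{y}|^2$ are sums of squares of linear forms in $x$. So for each $y$ the kernel lies in $\Sigma_{2n}$. By unitary invariance there is a number $\lambda$ with
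\begin{equation}
 \int\varphi\bigl(|\ip{x}{y}|^2\bigr)\proj{y}\,dy=\cN_\lambda(\proj{x}),\qquad \cN_\lambda(J):=\lambda J+(1-\lambda)\Tr(J)\,I/N.
 \label{eq:lambda}
\end{equation}
Appendix~\ref{app:kernel} shows that $p$ can be chosen so that
\begin{equation}
 0\le\rho:=\lambda^{-1}-1\le\frac{N(N+2)}{(n+1)^2}.
 \label{eq:rho}
\end{equation}

\begin{lemma}
\label{lem:intertwine}
There is a univariate polynomial $\kappa_2$, a sum of squares of polynomials of degree at most $n-1$, with the following property. For every $C^2$ function $F$ on the Bloch ball, $\cK(F\circ\mathbf r)=\widetilde F\circ\mathbf r$ for a polynomial $\widetilde F$ of degree at most $2n$, and
\begin{equation}
 \nabla^2\widetilde F(\mathbf r)=\int\kappa_2\bigl(\ip{\hat{\mathbf r}}{z}\bigr)\,\nabla^2F(z_1,z_2,z_3)\,dz.
 \label{eq:intertwine}
\end{equation}
Here $z$ is uniform on the unit sphere of $\R^{N+5}$, and $\hat{\mathbf r}$ is any unit vector whose first three coordinates are $\mathbf r$.
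\end{lemma}

\begin{proof}
Let $\nu_h$ be the law of one coordinate on the unit sphere of $\R^h$. Its density is proportional to $(1-t^2)^{(h-3)/2}$. Let $g_{l,h}$ be its orthogonal polynomials, normalized by $g_{l,h}(1)=1$. Fix $h=N+1$ and a unit vector $u\in\R^3$.

The Pauli observable along $u$ splits $\C^N$ into two eigenspaces of dimension $d'$, and $t=u\cdot\mathbf r(y)=\norm{y_+}^2-\norm{y_-}^2$. For uniform $y$, the law of $t$ is $\nu_h$. The operator $\cK$ is self-adjoint and commutes with all unitaries. In particular it does not raise polynomial degree \cite[Ch.~12]{Rudin}, and it maps functions of $t$ to functions of $t$. Hence each $g_{l,h}(t)$ is an eigenfunction. Evaluating at a unit vector $x$ in the positive eigenspace gives the eigenvalue
\[
 \lambda_l=\int\kappa\,g_{l,h}\,d\nu_h,\qquad \kappa(t)=\E\,\varphi\Bigl(\beta\,\frac{1+t}2\Bigr),
\]
where $\beta=|\ip{x}{y_+}|^2/\norm{y_+}^2$ is independent of $t$. So $\lambda_l=0$ for $l>2n$. Moreover
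\[
 \kappa''(t)=\tfrac14\,\E\Bigl[\beta^2p\Bigl(\beta\,\frac{1+t}2\Bigr)^2\Bigr]
\]
is a sum of squares of polynomials of degree at most $n-1$.

For $l\ge1$ we use the classical identities \cite{Szego}
\[
 g_{l,h}'\propto g_{l-1,h+2},\qquad (1-t^2)^{\frac{h-3}2}g_{l,h}=-\frac1{h-1}\frac{d}{dt}\Bigl[(1-t^2)^{\frac{h-1}2}g_{l-1,h+2}\Bigr].
\]
Integrating by parts twice gives $\lambda_l=\int\kappa_2\,g_{l-2,h+4}\,d\nu_{h+4}$ for $l\ge2$, where $\kappa_2=\kappa''/(h(h+2))$.

Now let $F(\mathbf r)=g_{l,h}(u\cdot\mathbf r)$, so that $\widetilde F=\lambda_lF$. If $l\le1$, both sides of \eqref{eq:intertwine} vanish. Otherwise $\nabla^2F$ is a multiple of $g_{l-2,h+4}(u\cdot\mathbf r)\,uu^\top$, and \eqref{eq:intertwine} is the Funk--Hecke formula \cite{DX} in $\R^{h+4}$. These functions $F$ span all polynomials. The general case follows because polynomials are dense in $C^2$ and $\widetilde F$ stays in a finite-dimensional space.
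\end{proof}

\subsection{Certificates and the LOCC norm}

\begin{theorem}
\label{thm:qubit}
Let $d=2$, let $C_1,\dots,C_k$ be Hermitian, and let $L\ge2$. Then
\[
 0\le U_L(C)-\omega(C)\le\frac12\Bigl[\Bigl(1+\frac{8N(N+2)}{L^2}\Bigr)^m-1\Bigr]\bigl(\omega(C)+\omega(-C)\bigr).
\]
\end{theorem}

The last factor is the range of the payoff over LOCC.

\begin{proof}
Take $n=\lfloor L/2\rfloor$ and $p$ as in \eqref{eq:rho}, so that $\rho\le4N(N+2)/L^2$. We first show that
\begin{equation}
 U_L(\cN_\lambda^{\otimes m}C)\le\omega(C)\qquad\text{for every Hermitian }C.
 \label{eq:exact}
\end{equation}
After adding a multiple of the identity, we may assume $C_i\succeq0$. Take $V$ from Lemma~\ref{lem:value}, and define $P$ by $P\circ a=\cK^{\otimes m}(V\circ a)$. By Lemma~\ref{lem:intertwine}, $P$ is a polynomial of degree at most $L$ in each argument. Since $\cN_\lambda$ is self-adjoint, \eqref{eq:lambda} gives
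\[
 P(a(x))-\bra{x}\cN_\lambda^{\otimes m}(C_i)\ket{x}=\cK^{\otimes m}(V\circ a-f_i)(x).
\]
The right side is a nonnegative mixture of kernels in $\Sigma_L$, so it lies in $\Sigma_L$.

By \eqref{eq:intertwine}, $-\nabla_j^2P$ is an integral of the matrices $-\nabla_j^2V\succeq0$ against
\[
 \kappa_2(\ip{\hat{\mathbf r}}{z})\prod_{l\ne j}\varphi\bigl(|\ip{x_l}{y_l}|^2\bigr),\qquad \mathbf r=\mathbf r(x_j).
\]
Average over the two choices $\hat{\mathbf r}=(\mathbf r,\pm\sqrt{1-|\mathbf r|^2},0,\dots,0)$. Each square in $\kappa_2$ becomes $q_1(\mathbf r)^2+(1-|\mathbf r|^2)q_2(\mathbf r)^2$, with $\deg q_1\le n-1$ and $\deg q_2\le n-2$. The vector $\mathbf r$ is quadratic in $x_j$, and $1-|\mathbf r|^2=4\det a(x_j)\in\Sigma_2$ by the Cauchy--Binet formula. So the Hessian constraints hold at level $L$.

If $a(x_j)=\tau$, then $a(y_j)$ has mean $\tau$ under the kernel. Jensen's inequality gives $P(\tau,\dots,\tau)\le V(\tau,\dots,\tau)$. Letting $t\to0$ in Lemma~\ref{lem:value} proves \eqref{eq:exact}.

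Now apply \eqref{eq:exact} to $(\cN_\lambda^{-1})^{\otimes m}C$, where $\cN_\lambda^{-1}=(1+\rho)\Id-\rho\,\cN_0$. On Choi matrices, applying $\cN_0$ to party $j$ replaces that party's input and output by maximally mixed states. This preserves LOCC. Hence $(\cN_\lambda^{-1})^{\otimes m}$ maps an LOCC instrument to an affine combination of LOCC instruments, whose negative weights have total magnitude $w=\frac12((1+2\rho)^m-1)$. Therefore $U_L(C)\le(1+w)\,\omega(C)+w\,\omega(-C)$.
\end{proof}

For a Hermitian operator $H$ on $m$ qubits, $\norm{H}_{\LOCC}$ is the supremum of $\Tr H(M_1-M_2)$ over two-outcome LOCC measurements $(M_1,M_2)$.

\begin{corollary}
Let $d=d'=2$ and $C_H=(2^mH^\top\otimes I,\,-2^mH^\top\otimes I)$. Then \eqref{eq:intro-qubit} holds for every $L\ge2$.
\end{corollary}

\begin{proof}
Here $N=4$ and $\omega(C_H)=\omega(-C_H)=\norm{H}_{\LOCC}$.
\end{proof}

The guarantee is multiplicative, so it remains useful for data-hiding states, whose LOCC bias is very small.

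\section{SDP size and an explicit certificate}
\label{sec:example}

\subsection{SDP size at a prescribed accuracy}

Fix $m$, $d$ and $d'$, and let the payoffs be positive semidefinite. By Theorem~\ref{thm:main}, relative error $\epsilon\le1/2$ is reached at level $L=O(\epsilon^{-1/2}\log^{5/2}(1/\epsilon))$. The largest block then has order $\epsilon^{-mN}$, up to logarithmic factors. The number of outcomes affects only the number of blocks. For the LOCC norm on $m$ qubits, level $O(\sqrt{m/\epsilon})$ suffices. At these levels the programs are exponentially large in $m$ and $N$.

\subsection{Five product states}

A low level can already go below every bound that is valid for all separable measurements. Let $\chi=e^{2\pi\mathrm i/5}$. For $l=0,\dots,4$, let $\rho_l$ be the product of the two pure qubit states with equatorial Bloch coordinates $\chi^l$ and $\chi^{2l}$. The operators $\frac45\rho_l$ sum to the identity. With uniform priors, this separable measurement identifies $l$ with probability $4/5$.

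Let $z,w\in\C$ be the equatorial Bloch coordinates of $a_1^\top,a_2^\top$. The payoffs are
\[
 f_l=\tfrac15\bigl(1+\re(z\chi^{-l})\bigr)\bigl(1+\re(w\chi^{-2l})\bigr).
\]
Define
\[
 Q=\re(z^2\bar w+zw^2)-\tfrac12\bigl(|z|^2+|w|^2+|zw|^2\bigr),\qquad P=\tfrac45-\tfrac1{45}\bigl(\tfrac12-Q\bigr).
\]
The second derivative of $Q$ in the direction $\xi\in\C$ is $-|\xi-\bar\xi w|^2$ in the variable $z$, and $-|\bar\xi-\xi z|^2$ in the variable $w$. So the Hessian constraints hold.

Since $Q$ is invariant under $(z,w)\mapsto(\chi z,\chi^2w)$, it suffices to check $P\ge f_0$. On the unit disc,
\[
 \re(1-z_1z_2z_3)\le3\sum_{j=1}^3\re(1-z_j).
\]
To see this, write $2\re(1-z)=|1-z|^2+1-|z|^2$, telescope both terms, and apply Cauchy--Schwarz. With $u=1-\re z$ and $u'=1-\re w$, we get $\frac12-Q\le9(u+u')$. Also
\[
 4-5f_0=u+u'+\tfrac12\bigl[u(2-u')+u'(2-u)\bigr]\ge u+u'.
\]
Hence $P\ge f_0$. The functions $1-|z|^2$ and $1-|w|^2$ lie in $\Sigma_2$, and each step above is an SOS identity with factors of block degree at most $6$. Therefore
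\[
 \omega(C)\le U_6(C)\le\frac{71}{90}<\frac45.
\]
We have not tried to optimize this certificate.

\appendix

\section{From analytic positivity to sums of squares}
\label{app:approx}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
(i) Let $\Pi_l$ truncate the Chebyshev series in coordinate $l$ at degree $n$. Its norm on continuous functions is at most $2n+1$. The Bernstein ellipse with parameter $1+r$ lies in the $r$-neighbourhood of $[-1,1]$. So the $g$th Chebyshev coefficient has norm at most $2B(1+r)^{-g}$ \cite[Thm.~8.1]{Tref}, and $F-\Pi_lF$ has supremum norm at most $2B(1+r)^{-n}/r$. Now use
\[
 F-\Pi_1\cdots\Pi_DF=\sum_{l=1}^D\Pi_1\cdots\Pi_{l-1}(F-\Pi_lF).
\]

(ii) The extensions are complex symmetric, so their real parts are their Hermitian parts. Hence $\norm{(F+u)^{-1}}_\infty\le1/u$ for $u>0$, and $\norm{F(F+u)^{-1}}_\infty\le\min\{2,B/u\}$. The formula
\[
 F^{1/2}=\frac1\pi\int_0^\infty F(F+u)^{-1}u^{-1/2}\,du
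\]
shows that $F^{1/2}$ is $(r,2\sqrt B)$-analytic. By (i), it is within $2\sqrt B\err(n,r)$ of a polynomial $S$. Then $\norm{S}_\infty\le4\sqrt B$ and $\norm{SS^\top-F}_\infty\le12B\err(n,r)$.

(iii) Let $\phi_1,\dots,\phi_g$ be an orthonormal basis, for the uniform probability measure on $\cX$, of the polynomial functions of block degree at most $L$. Then $g\le(L+1)^D$, and $\sum_l\phi_l^2=g$ by rotation invariance. Write $F=\sum_l\phi_lF_l$, where $F_l=\int\phi_lF$ has norm at most $\delta$. Then
\[
 F+g\delta I=\frac14\sum_l\Bigl[(1+\phi_l)^2(\delta I+F_l)+(1-\phi_l)^2(\delta I-F_l)\Bigr]\in\Sigma_L.\qedhere
\]
\end{proof}

\section{The constant of the convex kernel}
\label{app:kernel}

We prove \eqref{eq:rho}. For uniform $y$, the overlap $s=|\ip{x}{y}|^2$ has density $(N-1)(1-s)^{N-2}$. By \eqref{eq:lambda}, $1-\lambda$ is $N/(N-1)$ times the mean of $1-s$ under the kernel. Integrating by parts twice gives
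\[
 \int_0^1\varphi(s)(1-s)^l\,ds=\frac1{(l+1)(l+2)}\int_0^1p(s)^2(1-s)^{l+2}\,ds.
\]
Therefore
\[
 1-\lambda=\frac{N}{N+1}\,u_*,\qquad u_*=\frac{\int_0^1p(1-u)^2u^{N+1}\,du}{\int_0^1p(1-u)^2u^N\,du}.
\]
The minimum of $u_*$ over $\deg p\le n-1$ is the smallest zero of the degree-$n$ orthogonal polynomial for the weight $u^N$ on $[0,1]$ \cite{Szego}. With $b=n(n+N+1)$, this polynomial is
\begin{gather*}
 {}_2F_1(-n,n+N+1;N+1;u)=1-e_1u+e_2u^2-\cdots,\\
 e_1=\frac b{N+1},\qquad e_2=\frac{b(b-N-2)}{2(N+1)(N+2)}.
\end{gather*}
The reciprocals of its zeros are positive. Their sum is $e_1$, and the sum of their squares is $e_1^2-2e_2$. Hence, for the optimal $p$,
\[
 \frac1{u_*}\ge\frac{e_1^2-2e_2}{e_1}=1+\frac b{(N+1)(N+2)}.
\]
It follows that
\[
 \frac1\rho=\frac{N+1}{Nu_*}-1\ge\frac{b+N+2}{N(N+2)}\ge\frac{(n+1)^2}{N(N+2)}.
\]

\end{document}
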